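# A rounding dichotomy for dual gradient projection in fixed-point arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-point implementations of dual gradient projection (DGP) avoid overflow by clipping the multipliers to a box known to contain a dual solution. This paper asks whether the box is needed, and shows that the answer depends on the direction of rounding. We consider feasible, suitably scaled, strictly convex Quadratic Programs (QPs) with exactly representable data, and round each scalar product by a deterministic monotone rule. If the rule is truncation (rounding toward $-\infty$), the unclipped multipliers obey an explicit bound for all time, without Slater's condition. From a cold start, the cost excess of the averaged iterate is then at most quadratic in the resolution. For every other rule, boundedness of the unclipped multipliers is undecidable at every sufficiently large fixed precision. For the clipped algorithm with standard rounding to nearest, deciding whether the stopping test is ever passed is PSPACE-complete, again at every sufficiently large fixed precision.

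*Keywords:* Embedded systems; Convex optimization; Predictive control; Undecidability

## 1. Introduction

Embedded Model Predictive Control (MPC) often has to run on processors without floating-point support. Before deployment, the designer must then prove that the QP solver is accurate enough and that none of its variables overflows. The second task is the harder one for dual methods, since multipliers, unlike control inputs, have no physical limits.

Patrinos, Guiggiani, and Bemporad (2015) settled both tasks for DGP with rounding to nearest. They project the multipliers onto a box containing a dual solution and analyze the result with the inexact oracle of Devolder, Glineur, and Nesterov (2014). With $p$ fractional bits and a box of diameter proportional to $D$, their asymptotic bounds on suboptimality and infeasibility are of order $D2^{-p}$.

The same device is used in the augmented Lagrangian method of Zhang and Zavlanos (2020), whose error bounds also grow with the box. Jerez et al. (2014) exclude overflow a priori for a primal fast gradient method, but estimate the range of ADMM multipliers from observed iterates. Krupa, Inverso, Tribastone, and Bemporad (2024) certify a primal method for box-constrained QPs by formal verification.

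The box has a price. Besides entering the error bounds, it must be valid for all states of the plant. Computing it leads to a mixed-integer program, which may have to be stopped early (McInerney, Kerrigan, & Constantinides, 2019). Patrinos et al. (2015, Section 4.2) observe that the box is essential to their oracle. We ask whether it is essential to the algorithm: *for which rounding rules does fixed-point DGP stay bounded on its own?* To our knowledge this question has not been studied.

### 1.1. Contribution

We answer the question for all deterministic monotone rules, in the arithmetic model of Patrinos et al. (2015) with exactly representable data.

1. **With truncation the multipliers are bounded** (Theorem 9). The bound is explicit and needs neither a Slater point nor a bound on a dual solution. It persists when the linear cost and the right-hand side change at every iteration, provided the unconstrained minimizer stays within a fixed distance of the feasible set. For such varying data, the leading term of the resulting number of integer bits is optimal (Proposition 15).
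2. **Truncation removes $D$ from the error floors** (Theorems 10 and 11). For fixed data and a cold start, suboptimality is $O(2^{-2p})$ and asymptotic infeasibility is $O(2^{-p})$. Example 4 shows that a cost error of order $\|y^\star\|2^{-p}$, where $y^\star$ is the dual solution, really occurs with rounding to nearest.
3. **With every other rule, boundedness is undecidable** at each sufficiently large precision (Theorem 19). This holds even for QPs whose unconstrained minimizer is strictly feasible.
4. **Exact certification is hard even with the box.** For rounding to nearest at a sufficiently large precision, deciding whether the clipped algorithm ever passes its stopping test is PSPACE-complete (Theorem 20).

Several ideas come from earlier work. Rounding so as to dissipate energy is classical in digital filters (Fettweis & Meerkötter, 1975). Nedić and Ozdaglar (2009) bound dual iterates under Slater's condition and bound averaged infeasibility by the size of the multiplier. Theorems 10 and 11 adapt their argument, and that of Yu and Neely (2018), to one-sided errors. Our bound without Slater's condition is related to known theorems on successive projections, as explained in Remark 8.

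Counter machines have been used to prove undecidability of stability for saturated linear systems (Blondel, Bournez, Koiran, & Tsitsiklis, 2001) and for walks in an orthant (Gamarnik, 2002). Baier et al. (2020) prove PSPACE-completeness results for general linear systems with rounding. In our setting the unrounded system is a convergent gradient method, so the whole computation has to be carried out by round-off errors.

### 1.2. Structure of the paper

Section 2 fixes the model and gives two examples. Section 3 studies an abstract recursion with one-sided errors, and Section 4 applies it to DGP. Section 5 derives word lengths for truncation. Section 6 treats all other rules, and Section 7 concludes.

We write $A'$ for the transpose, $\mathbf 1$ for the vector of ones, and $[\cdot]_+$ for the projection onto the nonnegative orthant. Vector inequalities are componentwise. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_\infty$ is the maximum norm or the matrix norm it induces, and $\|z\|_Q^2=z'Qz$.

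## 2. Motivation

Consider the problem
$$\text{minimize } V(z)=\tfrac12z'Qz+q'z\quad\text{subject to } g(z)=Az-b\le0, \tag{1}$$
where $Q\succ0$ and $0\ne A\in\mathbb R^{m\times n}$. Let $z^\star$, $V^\star$ and $y^\star$ denote its solution, its value and a dual solution. Put $E=-Q^{-1}A'$, $e=-Q^{-1}q$ and $L_V=\lambda_{\max}(Q)$. Thus $e$ is the unconstrained minimizer. Let $u=2^{-p}$.

**Definition 1.** A *rounding rule* is a nondecreasing map $R:\mathbb R\to\mathbb Z$ with $R(k)=k$ for all $k\in\mathbb Z$. *Truncation* is the rule $R(x)=\lfloor x\rfloor$.

Truncation discards the low bits of a two's complement number. The definition also covers rounding upward, toward zero, to odd, and to nearest with any deterministic treatment of ties. Products are rounded one at a time and sums are exact:
$$\mathtt{fi}(Mx)_i=\sum_j u\,R(M_{ij}x_j/u).$$

**Definition 2.** Problem (1) is *admissible* if it is feasible, $2\|A\|^2\le\lambda_{\min}(Q)$, and all entries of $A,E,e,b$ are multiples of $u$.

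The norm condition is the scaling that permits a unit step. For $y_{(0)}\in u\mathbb N^m$, fixed-point DGP is
$$z_{(\nu)}=\mathtt{fi}(Ey_{(\nu)})+e,\qquad \tilde g_{(\nu)}=\mathtt{fi}(Az_{(\nu)})-b,\qquad y_{(\nu+1)}=[y_{(\nu)}+\tilde g_{(\nu)}]_+. \tag{2}$$

The *clipped* algorithm of Patrinos et al. (2015), with their choice $\alpha=2$, also caps $y_{(\nu+1)}$ at $2d$, where $d_i\ge\max\{y_i^\star,1\}$. In their notation $D=\|d\|$. It returns $\bar z_{(\nu)}=\frac1{\nu+1}\sum_{i=0}^\nu z_{(i)}$ as soon as
$$\|[g(\bar z_{(\nu)})]_+\|_\infty\le\varepsilon_g. \tag{3}$$

The next two examples use rounding to nearest, $Q=I$, $y_{(0)}=0$ and $p\ge4$.

**Example 3** (Divergence). Let $A=\frac1{16}(\mathbf 1\mathbf 1'-3I)\in\mathbb R^{3\times3}$, $b=0$ and $e=10u\mathbf 1$. Since $Ae=0$, exact DGP stays at $y=0$.

If $y_{(\nu)}=\nu u\mathbf 1$, then (2) gives $z_{(\nu)}=\zeta u\mathbf 1$ with
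$$\zeta=10+2R(-\nu/16)+R(\nu/8)\in\{9,10,11\}.$$
For these three values, $2R(\zeta/16)+R(-\zeta/8)=1$. Hence $y_{(\nu)}=\nu u\mathbf 1$ for all $\nu$.

**Example 4** (A first-order cost error). Let $A=\frac14(1,1,1,1)$, $b=3u$ and $e=\omega u\mathbf 1$ for an integer $\omega\ge6$, so that $y^\star=4(\omega-3)u$. In units of $u$, the iterates are $z=\zeta\mathbf 1$ with
$$\zeta=\omega+R(-y/4),\qquad g=\zeta-3,\qquad \tilde g=4R(\zeta/4)-3\le\zeta-1.$$
A change of $y$ of size $k\ge1$ changes $\zeta$ by at most $\lfloor k/4\rfloor+1\le k$. Hence $\zeta\ge1$ always. It follows that $y\le4\omega-2\le8(\omega-3)$, so clipping never acts.

The multiplier increases while $\zeta\ge3$, and $|\tilde g|\le3$ when $\zeta\le3$. Eventually, therefore, $\zeta$ stays in $\{1,2,3\}$, where $g\le(\tilde g-1)/4$. The partial sums of $\tilde g$ are at most $y$, which is bounded. In the original units this gives $\limsup g(\bar z_{(\nu)})\le-u/4$. Since $V(z)-V^\star\ge-y^\star g(z)$ for all $z$,
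$$\liminf_{\nu\to\infty}\,V(\bar z_{(\nu)})-V^\star\ge y^\star2^{-p}/4 .$$

In both examples the damage is done by residuals that are rounded upward.

## 3. Gradient projection with one-sided errors

Let $B\in\mathbb R^{m\times n}$ with $0<\|B\|\le1$, and consider
$$w_{(\nu)}=y_{(\nu)}+B(v_{(\nu)}-B'y_{(\nu)}),\qquad y_{(\nu+1)}=[w_{(\nu)}-s_{(\nu)}]_+. \tag{4}$$
The inputs are arbitrary subject to $\|v_{(\nu)}\|\le\rho$ and $s_{(\nu)}\ge0$. No upper bound on $s_{(\nu)}$ is assumed.

**Lemma 5.** *Let $w=y+B(v-B'y)$ and $y^+=[w-s]_+$, where $s\ge\tau\mathbf 1$ and $\tau\ge0$. Then*
$$\|y^+\|^2+2\tau\|y^+\|\le\|w\|^2\le\|y\|^2+\|v\|^2-\|B'y\|^2-(1-\|B\|^2)\|v-B'y\|^2. \tag{5}$$

**Proof.** If $y_i^+>0$, then $w_i\ge y_i^++\tau$. Thus $w_i^2\ge(y_i^+)^2+2\tau y_i^+$ for all $i$. Summing and using $\|y^+\|_1\ge\|y^+\|$ gives the first inequality. For the second, expand $\|w\|^2$ and use $2a'(v-a)=\|v\|^2-\|a\|^2-\|v-a\|^2$ with $a=B'y$. □

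For $\tau=0$, inequality (5) allows the norm to grow whenever $y$ is close to $\ker B'$. We therefore construct another Lyapunov function.

For $S\subseteq\{1,\dots,m\}$, let $P_S$ be the orthogonal projector onto
$$F_S=\{y: B'y=0,\ y_i=0\text{ for all }i\in S\}.$$
Let $\mu_S$ be the principal minor of $P_\emptyset$ indexed by $S$, with $\mu_\emptyset=1$. It is the Gram determinant of the columns of $P_\emptyset$ indexed by $S$, and $F_S$ is the orthogonal complement of those columns in $F_\emptyset$. Hence, if $\mu_S>0$ and $i\notin S$, the $i$th column $\pi$ of $P_S$ satisfies
$$\|\pi\|^2=\mu_{S\cup\{i\}}/\mu_S. \tag{6}$$

Let $\sigma\le1$ be the smallest positive singular value of $B$, and let $\mu$ be the smallest positive $\mu_S$. Define
$$\chi=\frac1{\sigma\sqrt\mu},\qquad c_S=\frac{\rho^2}{\sigma^2\mu_S},\qquad \Psi(y)=\max\Big\{\|y\|^2,\ \max_{S:\,\mu_S>0}\big(\|P_Sy\|^2+c_S\big)\Big\}. \tag{7}$$

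**Lemma 6.** *Let $y\in\mathbb R^m$.*

*(a) If $w=y+B(v-B'y)$ and $\|v\|\le\rho$, then $\Psi(w)\le\Psi(y)$.*

*(b) If $\Lambda$ is diagonal with entries in $[0,1]$, then $\Psi(\Lambda y)\le\Psi(y)$.*

**Proof.** (a) Since $P_SB=0$, we have $P_Sw=P_Sy$ for all $S$, and only $\|w\|^2$ needs to be bounded. If $\|B'y\|\ge\rho$, then $\|w\|\le\|y\|$ by (5). Otherwise, combine (5) with $\|y\|^2\le\|P_\emptyset y\|^2+\sigma^{-2}\|B'y\|^2$ to obtain
$$\|w\|^2\le\|P_\emptyset y\|^2+(\sigma^{-2}-1)\|B'y\|^2+\rho^2\le\|P_\emptyset y\|^2+c_\emptyset\le\Psi(y).$$

(b) The function $\Psi$ is convex, and coordinates can be scaled one at a time. It therefore suffices to prove $\Psi(x)\le\Psi(y)$ when $x$ is obtained from $y$ by setting coordinate $i$ to zero.

This is clear if $\Psi(x)=\|x\|^2$. Otherwise $\Psi(x)=\|P_Sx\|^2+c_S\ge\|x\|^2$ for some $S$ with $\mu_S>0$, and so
$$\|x-P_Sx\|^2\le c_S. \tag{8}$$
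Let $\pi$ and $\pi^\perp$ be the $i$th columns of $P_S$ and $I-P_S$. If $\pi=0$, then $P_Sx=P_Sy$ and we are done.

If $\pi\neq0$, then $i\notin S$. Put $T=S\cup\{i\}$, so that $\mu_T>0$ by (6). The space $F_T$ is the orthogonal complement of $\pi$ in $F_S$, whence
$$\|P_Sx\|^2=\|P_Tx\|^2+(\pi'x)^2/\|\pi\|^2.$$
From $x_i=0$ we get $\pi'x=-(\pi^\perp)'(x-P_Sx)$. Since $\|\pi^\perp\|^2=1-\|\pi\|^2$, inequality (8) gives $(\pi'x)^2\le(1-\|\pi\|^2)c_S$. Using (6) and $P_Tx=P_Ty$, we conclude that
$$\Psi(x)\le\|P_Tx\|^2+c_S/\|\pi\|^2=\|P_Ty\|^2+c_T\le\Psi(y).\qquad□$$

**Theorem 7.** *Every sequence generated by (4) satisfies, for all $\nu$,*
$$\|y_{(\nu)}\|^2\le\|y_{(0)}\|^2+\chi^2\rho^2. \tag{9}$$
*If $s_{(\nu)}\ge\tau\mathbf 1$ for all $\nu$, with $\tau>0$, then also*
$$\|y_{(\nu)}\|\le\max\{\|y_{(0)}\|,\ \rho^2/(2\tau)\}. \tag{10}$$

**Proof.** Since $s_{(\nu)}\ge0$, we have $y_{(\nu+1)}=\Lambda w_{(\nu)}$ for some $\Lambda$ as in Lemma 6(b). Hence $\|y_{(\nu)}\|^2\le\Psi(y_{(\nu)})\le\Psi(y_{(0)})\le\|y_{(0)}\|^2+\chi^2\rho^2$.

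Let $Y$ be the right-hand side of (10). If $\|y_{(\nu)}\|\le Y$, then (5) gives
$$\|y_{(\nu+1)}\|^2+2\tau\|y_{(\nu+1)}\|\le Y^2+\rho^2\le Y^2+2\tau Y,$$
so $\|y_{(\nu+1)}\|\le Y$. □

**Remark 8.** Successive projections onto finitely many affine subspaces of $\mathbb R^m$ have bounded orbits (Aharoni, Duchet, & Wajnryb, 1984; Meshulam, 1996), and Bauschke and Tung (2025) extend this to polyhedra. The qualitative content of (9) is of the same kind. Induction over subspaces appears in that literature and in the perceptron cycling theorem (Block & Levin, 1970). The Lyapunov function (7) supplies an explicit constant, which turns out to give the right number of bits.

## 4. Inexact dual gradient projection without clipping

Assume that (1) is feasible and $2\|A\|^2\le\lambda_{\min}(Q)$. Consider
$$z_{(\nu)}=Ey_{(\nu)}+e+\eta_{(\nu)},\qquad y_{(\nu+1)}=[y_{(\nu)}+g(z_{(\nu)})+\xi_{(\nu)}]_+, \tag{11}$$
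where, for some $\tau\ge0$,
$$\|\eta_{(\nu)}\|_Q\le\epsilon_z,\qquad-\epsilon_\xi\mathbf 1\le\xi_{(\nu)}\le-\tau\mathbf 1. \tag{12}$$

From now on $B=AQ^{-1/2}$, so $\|B\|^2\le\frac12$. Let $\Delta$ be any bound on $V^\star-V(e)=\frac12\|z^\star-e\|_Q^2$. This is a primal quantity. In condensed MPC it can be bounded directly from the input limits and the range of the state.

### 4.1. Bound on the multipliers

**Theorem 9.** *Let $Q$ and $A$ be fixed. Allow $e$ and $b$ to change with $\nu$, provided every problem is feasible and satisfies $V^\star-V(e)\le\Delta$. Then the iterates of (11)–(12) satisfy (9) with $\rho=\sqrt{2\Delta}+\epsilon_z$. If $\tau>0$, they also satisfy (10).*

**Proof.** Using the data and the solution $z^\star$ of the problem at step $\nu$, put
$$v_{(\nu)}=Q^{1/2}(e+\eta_{(\nu)}-z^\star),\qquad s_{(\nu)}=b-Az^\star-\xi_{(\nu)}.$$
Then $\|v_{(\nu)}\|\le\rho$ and $s_{(\nu)}\ge\tau\mathbf 1$. Moreover,
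$$B'y_{(\nu)}=Q^{1/2}(e+\eta_{(\nu)}-z_{(\nu)}),\qquad v_{(\nu)}-B'y_{(\nu)}=Q^{1/2}(z_{(\nu)}-z^\star). \tag{13}$$
Thus (11) is an instance of (4), and Theorem 7 applies. □

The theorem covers a controller that carries its multipliers over unchanged from one sampling instant to the next, indefinitely.

### 4.2. Primal convergence rates

In this subsection the data are fixed.

**Theorem 10** (Suboptimality). *If $y_{(0)}=0$, then for all $\nu$*
$$V(\bar z_{(\nu)})-V^\star+\frac{\|y_{(\nu+1)}\|^2}{2(\nu+1)}\le\epsilon_z^2. \tag{14}$$

**Proof.** Substituting (13) in (5) gives
$$\begin{aligned}\|y_{(i+1)}\|^2-\|y_{(i)}\|^2&\le2\big(V^\star-V(z_{(i)})\big)+2\eta_{(i)}'Q(z_{(i)}-z^\star)-\tfrac12\|z_{(i)}-z^\star\|_Q^2\\&\le2\big(V^\star-V(z_{(i)})\big)+2\epsilon_z^2.\end{aligned}$$
Sum over $i=0,\dots,\nu$ and use the convexity of $V$. □

**Theorem 11** (Infeasibility). *If $y_{(0)}=0$ and $k=\nu+1$, then*
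$$\|[g(\bar z_{(\nu)})]_+\|_\infty\le\epsilon_\xi+\min\left\{\frac{\chi\rho}{k},\ \sqrt{\frac{2(\Delta+\epsilon_z^2)}{k}},\ \frac{2\|y^\star\|}{k}+\sqrt{\frac{2(\|y^\star\|_1\epsilon_\xi+\epsilon_z^2)}{k}}\right\}. \tag{15}$$

**Proof.** Summing $y_{(i+1)}\ge y_{(i)}+g(z_{(i)})-\epsilon_\xi\mathbf 1$ gives
$$g(\bar z_{(\nu)})\le y_{(k)}/k+\epsilon_\xi\mathbf 1. \tag{16}$$
It remains to bound $\|y_{(k)}\|$. The first bound is Theorem 9. The second follows from (14) and $V(\bar z_{(\nu)})\ge V^\star-\Delta$. For the third, combine (14) and (16) with the saddle-point inequality $V^\star-V(\bar z_{(\nu)})\le g(\bar z_{(\nu)})'y^\star$. This gives
$$\|y_{(k)}\|^2\le2\|y^\star\|\,\|y_{(k)}\|+2k(\|y^\star\|_1\epsilon_\xi+\epsilon_z^2),$$
and solving the quadratic inequality completes the proof. □

## 5. Fixed-point DGP with truncation

### 5.1. Fixed-point implementation

On an admissible problem, iteration (2) with truncation satisfies (11)–(12) with $\tau=0$ and
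$$\epsilon_z=m\sqrt{nL_V}\,2^{-p},\qquad\epsilon_\xi=(n+1)2^{-p}. \tag{17}$$
We also consider the *offset variant*, which subtracts $u\mathbf 1$ from $\tilde g_{(\nu)}$. It satisfies the same bounds with $\tau=2^{-p}$. In both cases only the products in $Az_{(\nu)}$ need to be truncated, and those in $Ey_{(\nu)}$ may be rounded by any rule.

### 5.2. Number of fractional bits

**Corollary 12.** *Run either variant on an admissible problem from $y_{(0)}=0$, with*
$$p\ge\max\left\{\log_2\frac{2(n+1)}{\varepsilon_g},\ \frac12\log_2\frac{m^2nL_V}{\varepsilon_V}\right\}. \tag{18}$$
*Then $V(\bar z_{(\nu)})-V^\star\le\varepsilon_V$ for all $\nu$, and (3) holds whenever*
$$\nu+1\ge\min\{2\chi\rho/\varepsilon_g,\ 8(\Delta+\varepsilon_V)/\varepsilon_g^2\}.$$

**Proof.** Condition (18) gives $\epsilon_z^2\le\varepsilon_V$ and $\epsilon_\xi\le\varepsilon_g/2$. Apply (14) and (15). □

By comparison, Corollary 14 of Patrinos et al. (2015) requires $p$ to grow like $\log_2(D/\min\{\varepsilon_V,\varepsilon_g\})$.

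### 5.3. Number of integer bits

**Lemma 13.** *If the entries of $A$ are multiples of $2^{-p}$ and $\ell=\operatorname{rank}A$, then $\chi\le\sqrt{L_V}\,\|A\|^{\ell-1}2^{p\ell}$.*

**Proof.** Let $X\Sigma Y'$ be a thin singular value decomposition of the integer matrix $M=2^pA$, with $\Sigma$ of order $\ell$. Then $P_\emptyset=I-XX'$. Suppose $\mu_S>0$, let $T$ be the complement of $S$, and let subscripts on $X$ and $M$ select rows. We have
$$\mu_S=\det(I-X_SX_S')=\det(I-X_S'X_S)=\det(X_T'X_T).$$
Hence $\mu_S(\det\Sigma)^2$ is the product of the $\ell$ positive eigenvalues of $M_T'M_T$. Up to sign, this product is a coefficient of the characteristic polynomial of an integer matrix, so it is at least one. Thus $\mu^{-1/2}\le\det\Sigma$.

Also $BB'\succeq AA'/L_V$, and the two matrices have the same range, so $\sigma\ge2^{-p}\sigma_{\min}(\Sigma)/\sqrt{L_V}$. Therefore $\chi\le\sqrt{L_V}\,2^p\|M\|^{\ell-1}$. □

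**Corollary 14.** *Run (2) with truncation from $y_{(0)}=0$ on admissible problems as in Theorem 9, with $\|e\|_\infty\le\hat e$ and $\|b\|_\infty\le\hat b$. Put $\hat y=\chi\rho$ or, for the offset variant, $\hat y=\min\{\chi\rho,2^{p-1}\rho^2\}$. Let*
$$\hat z=\|E\|_\infty\hat y+\hat e+mu,\qquad\hat g=\|A\|_\infty\hat z+\hat b+(n+1)u.$$
*Then no operation of the iteration ever overflows if the number $r$ of integer bits satisfies*
$$r\ge\log_2(\max\{\hat z,\hat y+\hat g\}+1)+1.$$

**Proof.** Theorem 9 gives $\|y_{(\nu)}\|_\infty\le\hat y$. The rounded products and partial sums in the three steps of (2) are then bounded in magnitude by $\hat z$, $\hat g$ and $\hat y+\hat g$, respectively. □

As in Patrinos et al. (2015), the register that accumulates the average is not included in this count.

For $Q=I$ and $\rho\ge1$, the multipliers thus need at most $p\ell+\log_2\rho+O(1)$ integer bits. The offset variant needs at most $p+2\log_2\rho+O(1)$, whatever the conditioning of $A$. Without the offset, the term $p\ell$ is optimal up to a factor $1-1/p$ when the data vary.

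**Proposition 15.** *Let $p\ge3$ and $n\ge1$. There is a sequence of admissible problems with $Q=I$, a fixed $A\in\mathbb R^{n\times n}$, $b=0$ and $\Delta=8n$ on which (2), started at $y_{(0)}=\mathbf 1$, reaches $\|y_{(\nu)}\|_\infty>2^{(p-1)n}$.*

**Proof.** Let $A$ be upper bidiagonal, with $u$ on the diagonal and $-\frac12$ above it. Then $\|A\|$, $\|A\|_\infty$ and $\|A'\|_\infty$ are at most $5/8$, and $A^{-1}$ is an integer matrix. The vector with entries $\bar y_i=2^{p+(p-1)(i-1)}$ satisfies $A'\bar y=(1,0,\dots,0)'$.

Take an integer $T\ge\|A^{-1}\bar y\|_\infty$ and define, for $0\le\nu\le T$,
$$x_{(\nu)}=\big\lfloor A^{-1}(\mathbf 1+\tfrac\nu T\bar y)\big\rfloor,\qquad y_{(\nu)}=Ax_{(\nu)}.$$
Then $y_{(0)}=\mathbf 1$, $y_{(T)}=\mathbf 1+\bar y$ and $\|y_{(\nu)}-\mathbf 1-\frac\nu T\bar y\|_\infty\le5/8$. Consequently $y_{(\nu)}\ge0$ and $\|A'y_{(\nu)}\|_\infty\le5/2$.

For $\nu<T$, the vector $z_{(\nu)}=x_{(\nu+1)}-x_{(\nu)}$ lies in $\{-1,0,1\}^n$, so $Az_{(\nu)}$ is computed exactly. Choosing $e=z_{(\nu)}-\mathtt{fi}(Ey_{(\nu)})$ at step $\nu$ makes these vectors a run of (2). Finally, $\|e\|_\infty\le4$ and $z=0$ is feasible, so $V^\star-V(e)\le8n$. □

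## 6. Fixed-point DGP with other rounding rules

### 6.1. Counter networks

**Definition 16.** A *counter network* updates a vector $x$ of nonnegative integers by
$$x_i^+=\Big[x_i-1+\sum_jW_{ij}H(\delta_j(x))\Big]_+,\qquad\delta_j(x)=t_j-\sum_iU_{ij}x_i. \tag{19}$$
Here $W_{ij}\in\{0,1\}$ and $U_{ij},t_j\in\mathbb Z$, while $H(\delta)=1$ for $\delta\ge1$ and $H(\delta)=0$ for $\delta\le0$. The indices $j$ are called *gates*. The network has *degree* $K$ if all $|t_j|$, and all absolute row and column sums of $U$ and $W$, are at most $K$. A state is *regular* if $\|\delta(x)\|_\infty\le K$.

Call an expression $x_l$ or $x_l-x_{l'}$ a *bit* of a run if it takes only the values 0 and 1 along that run.

**Lemma 17.** *Consider a run of a system $x_i^+=[x_i+f_i]_+$, where each $f_i\in\{-1,0,1\}$ is a function of at most $\kappa$ bits, and each variable enters the bits of at most $\kappa$ of the $f_i$. Then it is a run, through regular states, of a counter network whose degree depends only on $\kappa$.*

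**Proof.** Fix $i$ and an assignment of values to the bits of $f_i$. Let $\delta(x)$ be one minus the number of bits that disagree with the assignment. This is an integer affine function of $x$. It takes values in $[1-\kappa,1]$ along the run and at $x=0$, and $H(\delta(x))$ is the indicator of the assignment.

Create $f_i+1\in\{0,1,2\}$ gates with this $\delta$, where $f_i$ is evaluated at the assignment. Give each of them $W_{ij}=1$ and no other output. Doing so for all $i$ and all assignments yields (19), with row and column sums bounded in terms of $\kappa$. □

In particular, a Boolean variable $x_i$ can be assigned any Boolean function $\varphi$ of boundedly many bits, by taking $f_i=\varphi-x_i$.

### 6.2. Simulation by round-off

**Proposition 18.** *Let $R$ be a rounding rule other than truncation, and let $K\ge1$ be an integer. There is an integer $G$ such that the following holds for every power of two $N$ that is sufficiently large in terms of $R$ and $K$, and for every $p\ge\log_2N$.*

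*From any network of degree $K$ one can construct, in polynomial time, an admissible QP with $Q=I$ and $Ae<b$ that has a group of $G$ constraints for each variable $x_i$. If $x$ is regular and, for each $i$, all multipliers of group $i$ equal $Nux_i$, then after one step of (2) they equal $Nux_i^+$.*

**Proof.** Measure $y,z,e,b$ in units of $u$. Then (2) is an iteration on integer vectors, with each product rounded by $R$, and it does not depend on $p$.

*Step 1: a switching point.* In each interval $[k,k+1]$, $k\in\mathbb Z$, the rule switches from $k$ to $k+1$ at one point. Away from these points it is locally constant. Define $\theta$ so that $9\theta$ is the switching point of $[1,2]$. Let $R_-$ and $R_-+J$ be the left and right limits of $R$ there. Then $J\in\{1,2\}$.

Call an integer $a$ *quiet* if $R$ is constant near $a\theta$. For every integer $c$ there is $a\in\{1,\dots,9\}$ such that both $a$ and $c-a$ are quiet. Indeed, the nine points $a\theta$ lie in an interval of length less than 2, so at most three of them are switching points. The same holds for the nine points $(c-a)\theta$, so at most six values of $a$ are excluded.

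*Step 2: an upward error.* Since $R$ is not truncation, $R(x)>x$ for some real $x$. By monotonicity, $R(x_0)>x_0$ for every dyadic $x_0\in[x,R(x))$. Fix such an $x_0$ and a power of two $h\ge2$ with $a_0=hx_0\in\mathbb Z$. Put $G=h+1$ and
$$\beta^\circ=(a_0,\dots,a_0,-ha_0)\in\mathbb Z^G.$$
Then
$$\sum_l\beta_l^\circ=0,\qquad\sum_lR(\beta_l^\circ/h)=hR(x_0)-a_0\ge1. \tag{20}$$
This is the only step that uses the hypothesis on $R$.

*Step 3: the data.* If $U_{ij}=W_{ij}=0$, put $\beta^{ij}=0$. Otherwise put
$$\beta^{ij}=(9W_{ij},\ a,\ 2U_{ij}-9W_{ij}-a,\ 0,\dots,0)\in\mathbb Z^G,$$
with $a$ chosen by Step 1 so that the second and third entries are quiet. The entries of $\beta^{ij}$ sum to $2U_{ij}$ and have magnitude at most $2K+18$.

Let $C(\beta)$ be the circulant matrix with first row $\beta$. Each of its rows and columns is a permutation of $\beta$. The matrix $A$ has one block row for each variable $i$, and two kinds of block columns:

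- for each gate $j$, there are $N/J$ identical *gate* block columns, whose $i$th block is $C(\beta^{ij})/N$;
- for each variable $i$, there are $6KN$ identical *bias* block columns, with $C(\beta^\circ)/N$ in block row $i$ and zeros elsewhere.

Let $N\ge h$ and $Z=\lceil N\theta\rceil-1$. For an integer vector $\delta$, let $z[\delta]$ have the value $Z+2\delta_j$ in all columns of gate $j$, and the value $N/h$ in all bias columns. Set
$$Q=I,\qquad E=-A',\qquad e=z[t],\qquad b=\mathtt{fi}(Az[0])+N\mathbf 1.$$
All data are representable when $p\ge\log_2N$. For fixed $R,K,N$, the construction uses only a fixed finite table of values of $R$, and it takes polynomial time.

*Step 4: one iteration.* Suppose the multipliers of group $i$ equal $Nx_i$ for each $i$. Every product in $Ey$ is then an integer and is computed exactly. The column sums of the circulant blocks give $z=z[\delta(x)]$.

If $|\delta_j|\le K$, the number $\zeta=(Z+2\delta_j)/N$ satisfies $|\zeta-\theta|\le(2K+1)/N$. Moreover, $\zeta>\theta$ if $\delta_j\ge1$, and $\zeta<\theta$ if $\delta_j\le0$. For large $N$ it follows that
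$$R(9\zeta)=R_-+JH(\delta_j),\qquad R(a\zeta)=R(a\theta)\ \text{ for all quiet }a\text{ with }|a|\le2K+18. \tag{21}$$
Hence, in every row of group $i$,
$$\tilde g=\mathtt{fi}(Az[\delta(x)])-\mathtt{fi}(Az[0])-N=N\Big(\sum_jW_{ij}H(\delta_j(x))-1\Big).$$
The last step of (2) is therefore (19) multiplied by $N$.

*Step 5: feasibility and scaling.* Each row of $A$ has at most $6KN$ nonzero entries in gate columns, and each rounding error exceeds $-1$. By (20), the bias columns contribute a total rounding error of at least $6KN$ to each row. Thus $\mathtt{fi}(Az[0])\ge Az[0]$.

In a row of group $i$, the vector $A(z[\delta]-z[0])$ has the entry $\frac4J\sum_jU_{ij}\delta_j$. Consequently, for $N>4K^2$,
$$b-Az[\delta]\ge(N-4K^2)\mathbf 1\ge\mathbf 1\qquad\text{whenever }\|\delta\|_\infty\le K. \tag{22}$$
Taking $\delta=t$ gives $Ae<b$.

Finally, the absolute row sums of $A$ are at most a constant $C_0$ depending only on $R$ and $K$, and the absolute column sums are at most $C_0/N$. Hence $\|A\|^2\le C_0^2/N\le\frac12$ for large $N$. □

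The exact normalization $2\|A\|^2=\lambda_{\min}(Q)$ of Patrinos et al. (2015) can also be arranged. Append the constraint $\frac12(z_a+z_b)\le1$ on two new variables with $e_a=e_b=0$. Its multiplier stays at zero.

### 6.3. Undecidability of overflow

**Theorem 19.** *Let $R$ be a rounding rule other than truncation. There is $p_0$ such that, for each fixed $p\ge p_0$, the following statements hold within the class of admissible QPs with $Q=I$ and $Ae<b$.*

*(a) It is undecidable whether the run of (2) from $y_{(0)}=0$ is bounded.*

*(b) No computable function of the data bounds $\sup_\nu\|y_{(\nu)}\|$ on all instances for which that run is bounded.*

*(c) There is a single QP for which it is undecidable, given $y_{(0)}$, whether the run is bounded.*

**Proof.** A counter machine has finitely many instructions. Each one increments a counter, or decrements it if it is positive and branches on the outcome, or halts. There is a fixed machine for which halting from counters $(k,0,\dots,0)$ is undecidable, given $k\ge1$ (Minsky, 1967). We put this machine in the form required by Lemma 17.

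Store the control state in Boolean variables, with the initial state coded by zeros. Represent each counter by two variables $x,\tilde x$, both equal to its value between instructions. An increment adds one to both. A conditional decrement takes three steps.

1. Add one to $\tilde x$.
2. Subtract one from both variables. Because of the projection $[\cdot]_+$, the difference $\tilde x-x$ is now 1 if the counter was positive and 0 otherwise.
3. Branch on $\tilde x-x$, and subtract it from $\tilde x$.

The counter is read only through $\tilde x-x$, which is a bit. Add a *clock* variable that is never read and increases by one at every step before halting. After halting, no variable changes. The run is thus bounded if and only if the machine halts. Lemma 17 and Proposition 18 prove (c).

For (a), add Boolean variables with $\lambda_1^+=1$ and $\lambda_{l+1}^+=\lambda_l$ for $1\le l<k$. While $\lambda_k=0$, freeze the control state and increment the first counter. Starting from the zero state, this loads $k$ into the counter and then starts the machine. The constant $\kappa$ of Lemma 17 does not depend on $k$, so the same $N$, and hence the same $p_0$, serves for all $k$. This proves (a).

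Given a bound as in (b), one could decide halting by running (2) until the machine halts or the multipliers of the clock exceed the bound. This proves (b). □

On every instance in (a), exact DGP remains at $y=0$ forever.

### 6.4. Exact certification of the clipped algorithm

**Theorem 20.** *Let $R$ be rounding to nearest, with ties resolved in polynomial time. There is $p_0$ such that the following problem is PSPACE-complete for each fixed $p\ge p_0$. Given an admissible QP with $Q=I$, a representable $d$ with $d_i\ge\max\{y_i^\star,1\}$, and a rational $\varepsilon_g>0$, decide whether the clipped algorithm started at zero ever satisfies (3).*

*Moreover, it is PSPACE-hard to compute the least $p$ at which the data are representable and (3) is satisfied at some iteration.*

**Proof.** *Membership.* The box contains at most exponentially many representable points. The run is therefore periodic from some step $\nu_0$, with some period $T$, and both can be found in polynomial space.

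Test (3) says that $\Gamma(\nu)=\sum_{i\le\nu}(g(z_{(i)})-\varepsilon_g\mathbf 1)$ is nonpositive. For $\nu\ge\nu_0$ and $l\in\mathbb N$,
$$\Gamma(\nu+lT)=\Gamma(\nu)+l\,(\Gamma(\nu+T)-\Gamma(\nu)).$$
It suffices to check each $\nu<\nu_0$ directly and, for each $\nu_0\le\nu<\nu_0+T$, to solve $m$ linear inequalities in the single integer $l$. All numbers involved have polynomial length.

*Hardness.* There is a fixed deterministic Turing machine that works within the cells of its input and accepts a PSPACE-complete language (Garey & Johnson, 1979, problem AL3). We may assume that it accepts with its head on the first cell.

Encode the symbol, head marker and control state of each cell by a fixed number of Boolean variables. Reserve the zero code for an uninitialized cell, which takes its initial contents at the first step. Afterwards each cell is updated from itself and its neighbors. Add a Boolean variable $x_{\rm acc}$ that becomes 1 permanently on acceptance. Lemma 17 gives a network whose degree is independent of the input. Add a gate $j_0$ with $\delta_{j_0}=1-x_{\rm acc}$ and no outputs.

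Apply the construction of Proposition 18, again in units of $u$. Here $\theta=1/6$ and $J=1$. Append one constraint with right-hand side $Z$. It has coefficient $1/N$ in the first column of each of the $N$ block columns of gate $j_0$, and zeros elsewhere. This increases $\|A\|^2$ by at most $1/N$, so the scaling still holds for large $N$. Put $p_0=\log_2N$.

By (21) with $a=1$, every product in the new row rounds to zero. Its computed residual is $-Z\le0$, so its multiplier stays at zero and the simulation is unaffected. Its true residual is $2-2x_{\rm acc}$. By (22), all other constraints hold at every iterate. Take $\varepsilon_g$ equal to one unit. Then (3) holds exactly when at least half of the iterates so far have $x_{\rm acc}=1$. This happens at some iteration if and only if the machine accepts.

It remains to supply $d$. Let $\delta$ agree with $t$, except that $\delta_{j_0}=-1$. The point $z[\delta]$ has a slack of at least one unit in every constraint, and it differs from $e$ by four units in $GN$ coordinates. In the original units, the saddle-point inequality gives
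$$u\|y^\star\|_1\le V(z[\delta])-V^\star\le8GNu^2.$$
Since $Nu\le1$, the choice $d=8G\mathbf 1$ is valid. All multipliers of the run are at most $Nu\le1$, so clipping never acts.

For the last assertion, take the instance constructed for $p=p_0$. Its matrix has an entry $2^{-p_0}$, so the least precision in question equals $p_0$ if and only if the machine accepts. □

**Remark 21.** The divergent instances above are necessarily close to degenerate. For any rule, the residual error is at most $nu$ in each component. If some point has slack at least $nu$ in every constraint, the proof of Theorem 9 applies with that point in place of $z^\star$, and the run is bounded. For the same reason, any rule can be made safe by changing the algorithm so that it subtracts $nu\mathbf 1$ from the residual.

## 7. Conclusions and future work

Among deterministic monotone rules, truncation is the only one for which unclipped fixed-point DGP is bounded on every admissible QP. It yields word-length formulas that require no bound on a dual solution. For every other rule, boundedness is undecidable once the precision is large enough. These statements concern guarantees that are uniform in the number of iterations; a run of prescribed length on given data can of course be checked directly.

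Three questions remain open. The bounds for truncation also hold when each inner product is rounded only once, in a wide accumulator, but the constructions of Section 6 rely on rounding each product. We have assumed that $E=-Q^{-1}A'$ is represented exactly, and have not analyzed its quantization. Finally, Proposition 15 uses time-varying data, and we do not know whether fewer integer bits suffice for a single fixed QP.
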